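\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\cA}{\mathcal{A}}\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}\newcommand{\N}{\mathbb{N}}
\newcommand{\stoch}{\mathfrak{s}}
\newcommand{\Ww}{\mathcal{W}^{\mathrm{w}}_\kappa}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\code}{code}

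\title{Exponential Families of Weakly Lumpable Processes:\\
Hardness at First Order and Undecidability at Summable Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary process on a digraph is weakly lumpable when a given lumping map
turns it into a Markov chain. For strong lumpability, Watanabe and Wolfer decide
in polynomial time whether lumpable stochastic matrices exist and whether they
form an exponential family. For weak lumpability, we show that the first question
is $\exists\R$-complete and that the second is $\forall\R$-complete among
non-vacuous families. Our main result concerns infinite memory. Deciding whether a
digraph carries a weakly lumpable Gibbs measure whose potential has summable
variation is $\Sigma^0_2$-hard, already for two lumped states. So is deciding
whether it has a compensation function of summable variation. The hardness holds
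for every class of measures between the Gibbs measures with variations
$O(n^{-d})$, for a fixed integer $d\ge2$, and the quasi-Bernoulli measures. At
both ends of this range the problem is $\Sigma^0_2$-complete. The smaller classes
of H\"older and locally constant potentials are not covered.
\end{abstract}

\tableofcontents

\section{Introduction}

Merging the states of a Markov chain usually destroys the Markov property, and
there are two classical ways of asking that it survive \cite{KS}. Strong
lumpability asks this for every initial distribution, and is a linear condition on
the transition matrix. Weak lumpability asks it only of the stationary chain. The
weak notion is the one that can be tested on the merged observations, and it makes
sense for any stationary process. Whether a given matrix is weakly lumpable is a
matter of linear algebra \cite{GL}.

Information geometry shifts attention from one matrix to the model formed by all
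lumpable matrices on a digraph. Wolfer and Watanabe \cite{WoWa} foliated the
strongly lumpable model by exponential families (e-families) in the sense of
Nagaoka \cite{Nag}, each of which is a copy of the model of lumped chains.
Watanabe and Wolfer \cite{WaWo} then gave polynomial-time tests, from the digraph
and the lumping map alone, of whether the model is non-vacuous and whether it is
itself an e-family. We take up these questions for weak lumpability.

Stochastic matrices are the Gibbs measures of potentials that depend on two
consecutive states, and the exponential structure extends to general potentials by
addition. In this larger space, symbolic dynamics has its own version of the
foliation. Boyle and Tuncel \cite{BT} showed that once one fully supported Markov
measure lumps to a Markov measure, tilting it produces lifts of all the others.
The anchor of the resulting e-family is called a compensation function. Walters
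\cite{Wal} extended the correspondence to potentials of infinite range; see
\cite[Theorem~3.11]{BP}. Markov lifts need not exist \cite{MPW}. A continuous
compensation function always does \cite{Wal}, and Antonioli \cite{Ant} constructed
one that is $p$-Dini for every $p>1$. The endpoint $p=1$ is summable variation,
the standard hypothesis under which a potential has a Gibbs measure. We prove that
existence at this endpoint has no effective characterization.

\subsection*{Major contributions}

\begin{itemize}
\item[$\diamond$] \textbf{Undecidability for Gibbs measures.}
Fix an integer $d\ge2$. Take any class of measures that contains the Gibbs
measures with variations $O(n^{-d})$ and consists of quasi-Bernoulli measures.
Whether a digraph with a two-valued lumping map carries a weakly lumpable member
of the class is $\Sigma^0_2$-hard (Theorem~\ref{thm:main} and
Corollary~\ref{cor:hard}). Hence neither existence nor non-existence admits finite
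certificates that an algorithm can check, and an oracle for the halting problem
does not decide the question. The same holds for compensation functions of
summable variation (Corollary~\ref{cor:comp}). For the smallest and the largest
class, the problem is $\Sigma^0_2$-complete (Theorem~\ref{thm:complete}).

\item[$\diamond$] \textbf{Universality for stochastic matrices.}
Up to a trivial factor, the weakly lumpable matrices on a digraph can be
homeomorphic to any real algebraic subset of a cube defined by integer cubics
(Proposition~\ref{prop:universal}). Non-vacuity is $\exists\R$-complete. Among
non-vacuous families, being an e-family is $\forall\R$-complete
(Theorem~\ref{thm:first}). So the polynomial-time tests of \cite{WaWo} have no
weak counterpart unless $\mathrm P=\mathrm{NP}$.
\end{itemize}

The obstacle in the main result is that an instance contains no numbers. The
weights are chosen by whoever constructs the measure, they may depend on the whole
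past, and we control them only up to bounded factors. The undecidability of
comparing max-plus automata \cite{Krob,ABK} concerns prescribed weights, and
comparing two such automata up to an unknown multiplicative constant is decidable
\cite{DP}. We borrow from \cite{ABK} the idea of an automaton that guesses an
error in a counter computation. What we add is an encoding by strict inequalities
that a correct computation can satisfy with an arbitrarily large factor to spare.

For stochastic matrices, the closest results we know are the universality of
nonnegative factorizations \cite{Shi} and the $\exists\R$-completeness of
existential language equivalence for labelled Markov chains \cite{FKMP}. Our
construction also goes through a matrix factorization.

The main theorem does not cover H\"older potentials. Nor does it treat lifts that
are Markov of finite order, the subject of \cite[Problem~3.3]{BP}. We comment on
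both in Remark~\ref{rem:scope}.

\section{Preliminaries}

\subsection{Notation}

We write $\N=\{1,2,\dots\}$. The relation $f\asymp g$ means that $f/g$ lies
between two positive constants that do not depend on the words or paths involved.

Let $(\cY,\cE)$ be a finite strongly connected digraph, and let $\cW(\cY,\cE)$ be
the set of stochastic matrices with support exactly $\cE$. For a positive function
$F$ on $\cE$ with Perron root $\varrho$ and right Perron vector $h$, put
\[
\stoch(F)(y,y')=\frac{F(y,y')h(y')}{\varrho\, h(y)} .
\]
Let $\cN$ be the space of functions $(y,y')\mapsto f(y')-f(y)+c$ on $\cE$. The map
$\stoch\circ\exp$ is a homeomorphism from $\R^{\cE}/\cN$ onto $\cW(\cY,\cE)$, and
the e-families are the images of the non-empty affine subspaces \cite{Nag}.

The class $\exists\R$ consists of the problems that reduce in polynomial time to
the solvability of polynomial equations over $\R$. It contains NP, and $\forall\R$
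is the class of complements. A set is in $\Sigma^0_2$ when it has the form
$\{x:\exists i\,\forall j\ R(x,i,j)\}$ with $R$ decidable. Hardness for
$\Sigma^0_2$ refers to computable many-one reductions.

\subsection{Weak lumpability}

Let $\kappa\colon\cY\to\cX$ be onto, and let $\cD=\kappa(\cE)$. We apply $\kappa$
to paths state by state. Let $\Omega$ be the set of bi-infinite paths of
$(\cY,\cE)$, with shift $T$. For a stationary probability measure $\mu$ on
$\Omega$ and a finite path $u$, we write $\mu[u]$ for the probability of seeing
$u$ at a given place. The law of the lumped process is $\kappa_\star\mu$.

\begin{definition}[Weak lumpability]
The measure $\mu$ is weakly lumpable when $\kappa_\star\mu$ is a first-order
Markov chain. We write $\Ww(\cY,\cE)$ for the set of $P\in\cW(\cY,\cE)$ whose
stationary chain is weakly lumpable.
\end{definition}

\subsection{Exponential families of Gibbs measures}

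A potential is a continuous function $\phi\colon\Omega\to\R$. Its variations are
\[
\var_n\phi=\sup\{|\phi(y)-\phi(y')| : y_i=y_i'\text{ for }|i|\le n\},
\]
and it has summable variation when $\sum_n\var_n\phi<\infty$. A stationary measure
$\mu$ is a \emph{Gibbs measure} for $\phi$ when there is a constant $p$ such that
\[
\mu[y_1\cdots y_n]\asymp\exp\Big(\sum_{i=1}^n\phi(T^iy)-np\Big)
\qquad (y\in\Omega,\ n\in\N).
\]
It is \emph{quasi-Bernoulli} when every path has positive probability and
$\mu[uu']\asymp\mu[u]\mu[u']$ whenever $uu'$ is a path. Every Gibbs measure is
quasi-Bernoulli.

For a path $u$ of length $n$, let $\phi(u)$ be the supremum of
$\sum_{i=1}^n\phi(T^iy)$ over the $y$ with $y_1\cdots y_n=u$. Under summable
variation, all these sums are within a constant of $\phi(u)$, uniformly in $u$. If
moreover the graph is aperiodic, then $\phi$ has exactly one stationary Gibbs
measure $\mu_\phi$, which is also its unique equilibrium state \cite{Bow}. When
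$\phi(y)=G(y_0,y_1)$, this is the chain with matrix $\stoch(\exp G)$. Accordingly,
we call $\{\mu_\phi\}$ an e-family of Gibbs measures when $\phi$ ranges over a
finite-dimensional affine space of potentials of summable variation.

\begin{definition}[Balanced potential]
Suppose that every word over $\cX$ is the image of a path. A potential $\xi$ is
balanced when
\[
\sum_{u:\ \kappa(u)=z}e^{\xi(u)}\asymp1
\qquad\text{for all non-empty words $z$ over $\cX$.}
\]
\end{definition}

The next lemma is the tilting argument of \cite{BT,Wal}.

\begin{lemma}\label{lem:tilt}
Let the graph be aperiodic, and let $\xi$ be balanced with summable variation. For
every $G\colon\cX^2\to\R$, the Gibbs measure of
$\xi(y)+G(\kappa(y_0),\kappa(y_1))$ lumps to the chain with matrix
$\stoch(\exp G)$.
\end{lemma}

\begin{proof}
Call this measure $\mu$. Summing the Gibbs estimate over the paths with image
$z_1\cdots z_n$ gives
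$\kappa_\star\mu[z_1\cdots z_n]\asymp\exp(\sum_{i<n}G(z_i,z_{i+1})-np)$. Thus
$\kappa_\star\mu$ is a stationary Gibbs measure for $G$, and there is only one.
\end{proof}

\paragraph{Problem statement---}
The input is $(\cY,\cE,\kappa)$. We ask whether $\Ww(\cY,\cE)$ is non-vacuous and
whether it is an e-family. For Gibbs measures, we ask whether a weakly lumpable
one exists, and whether some e-family of them lumps onto $\cW(\cX,\cD)$.

\section{Weakly lumpable stochastic matrices}

We begin with the finite-dimensional problem. This section is independent of
Sections~\ref{sec:compare} and~\ref{sec:gibbs}.

\begin{proposition}[Universality]\label{prop:universal}
Let $Z$ be the set of common real zeros of finitely many integer polynomials of
degree at most three, and suppose that $Z\subset[-1,1]^m$. One can construct in
polynomial time a triple $(\cY,\cE,\kappa)$, in which only one class of $\kappa$
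is not a singleton, such that $\Ww(\cY,\cE)$ is homeomorphic to
$\cW(\cX,\cD)\times Z$. Each slice $\cW(\cX,\cD)\times\{z\}$ corresponds to an
e-family.
\end{proposition}

\begin{proof}
\emph{Step 1: a normal form.}
The substitution $z=4x-2$ moves $Z$ into $(0,1)^m$. Write each equation as $F=G$,
where $F$ and $G$ have non-negative integer coefficients and positive constant
terms. Divide it by a power of two that exceeds both sums of coefficients. Now $F$
and $G$ are obtained from the variables and from $1/2$ by polynomially many sums
and products, all with values in $(0,1)$: compute the powers of $1/2$, the
coefficients, the monomials and the partial sums.

For each value $w$ in this computation, introduce variables $w,\bar w$ with
$w+\bar w=1$. The constant $1/2$, a sum, a product and a final equality are
expressed by
\[
w+w=1,\qquad w_1+w_2+\bar w=1,\qquad w_1w_2+\bar w=1,\qquad F+\bar G=1 .
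\]
Rename all variables as $x_k$, with distinct indices $k$. Give each term of each
equation a fresh index $c$, and replace the term by $x_c$, or by $x_cy_c$ if it is
a product. Tie each new unknown $\zeta$ to the variable $x_k$ that it replaces by
the equations $\zeta+x_{k'}=1$ and $x_{k'}+x_k=1$, with a fresh index $k'$.

In the resulting system, every equation says that a sum of terms $x_c$, $y_c$ or
$x_cy_c$, with distinct indices, equals $1$. Two equations share at most one
index. The solutions with all unknowns in $(0,1)$ form a set homeomorphic to $Z$.

\emph{Step 2: a factorization of the all-ones matrix.}
We define the rows of a matrix $U$ and the columns of a matrix $V$. Their
coordinates are the indices $c$, together with one coordinate $\hat\zeta$ for each
unknown $\zeta$. Entries not mentioned are zero.
\begin{itemize}
\item Each coordinate has a unit row and a unit column.
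\item Each equation has a row and a column. At the index $c$ of a term $x_c$,
$y_c$ or $x_cy_c$, their entries are $(x_c,1)$, $(1,y_c)$ or $(x_c,y_c)$
respectively. Such a vector also has the entry $1$ at $\hat\zeta$ for each unknown
$\zeta$ that it contains.
\item Each unknown $\zeta$ with index $c$ has a probe, with entry $1$ at $c$ and
$1-\zeta$ at $\hat\zeta$. The probe is a column if $\zeta=x_c$ and a row if
$\zeta=y_c$.
\end{itemize}
The supports of a row and a column share at most one coordinate, with two
exceptions: the row and column of one equation, and the probe of $\zeta$ paired
with an equation vector containing $\zeta$. Call a pair \emph{tight} if it is
exceptional, or if both vectors have the constant $1$ at their common coordinate.
At a solution, tight pairs have product $1$ and the other pairs have product less
than $1$. For each pair that is not tight, add a private coordinate, where the row
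has entry $1$ and the column has the deficit. Then $UV$ is the all-ones matrix.

Conversely, let $U,V$ be non-negative, with exactly these supports and with
all-ones product. Rescale each coordinate, in the only possible way, so that each
unit row has entry $1$ at its own coordinate and all private entries of $U$ are
$1$. Call the result normalized. The tight pairs involving unit vectors force
first the unit columns, and then all the other constant entries, to have the
prescribed value $1$. Each remaining non-private entry is less than $1$, since its
pairing with the relevant unit vector has a private coordinate. The probes force
all occurrences of an unknown to be equal. The equations then hold, and the
private entries of $V$ are determined. So the normalized factorizations form a set
homeomorphic to $Z$.

\emph{Step 3: the graph.}
Let $I$, $C$, $J$ be the sets of rows, coordinates and columns, and let
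$\cY=\{\#\}\sqcup I\sqcup C\sqcup J$. The edges are all $\#\to i$, the $i\to c$ in
the support of $U$, the $c\to j$ in the support of $V$, and all $j\to\#$. This
graph is strongly connected. The map $\kappa$ merges $C$ into one state.

After the merged state, the law of the next symbol given the lumped past is
$P^2(i,\cdot)$, where $i$ is the preceding state. So $P$ is weakly lumpable
exactly when $P^2(i,j)=\beta_j$ does not depend on $i$. In that case $P(i,c)$ and
$P(c,j)/\beta_j$ factorize the all-ones matrix.

Conversely, take a normalized factorization and positive distributions $\alpha$ on
$I$ and $\beta$ on $J$. With $h_c=\sum_jV_{cj}\beta_j$, set
\[
P(\#,i)=\alpha_i,\qquad P(i,c)=U_{ic}h_c,\qquad
P(c,j)=V_{cj}\beta_j/h_c,\qquad P(j,\#)=1 .
\]
This matrix is stochastic and $P^2(i,j)=\beta_j$. After normalization the two
constructions are continuous and mutually inverse, and $(\alpha,\beta)$
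parametrizes $\cW(\cX,\cD)$.

Finally, $P=\stoch(F)$, where $F$ has entries $\alpha_i$, $U_{ic}$,
$V_{cj}\beta_j$ and $1$ on the four layers of edges. The indicator of a layer lies
in $\cN$, so we may let $\alpha,\beta$ range over all positive vectors. For fixed
$U,V$, the function $\log F$ then ranges over an affine space.
\end{proof}

\begin{theorem}\label{thm:first}
Deciding whether $\Ww(\cY,\cE)\neq\emptyset$ is $\exists\R$-complete. Among
instances with $\Ww(\cY,\cE)\neq\emptyset$, deciding whether it is an e-family is
$\forall\R$-complete.
\end{theorem}

\begin{proof}
It is $\exists\R$-hard to decide whether integer quadratic polynomials have a
common zero in the closed unit ball \cite{Sch}. Adding one variable and the
equation of the sphere, we may assume that the polynomials $f_i$ have their zero
set $Z$ inside the unit sphere. Proposition~\ref{prop:universal} gives the first
hardness claim. For the second, apply it to the cubics $z_jf_i$, whose zero set is
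$Z\cup\{0\}$. If $Z$ is empty, the family is a single slice and thus an e-family.
Otherwise it is disconnected and is not an e-family.

For membership, we use that a problem lies in $\exists\R$ if its positive
instances have real witnesses that can be verified with polynomially many
arithmetic operations and comparisons \cite{EHM}. Weak lumpability of a given $P$
can be decided in this way. Compute the stationary vector and the only candidate
for the lumped matrix, and then compare the two processes by the equivalence test
for probabilistic automata \cite{Tze}. This settles non-vacuity.

The set $\Ww(\cY,\cE)$ is closed in $\cW(\cY,\cE)$. A non-empty closed subset of a
finite-dimensional vector space is affine exactly when it is stable under
midpoints and under reflections in its own points. So the family fails to be an
e-family exactly when there are $P_0,P_1,P_2\in\cW(\cY,\cE)$, precisely two of
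which are weakly lumpable, and positive $\varrho,h$ with
\[
P_0(y,y')P_2(y,y')h(y)=\varrho\,P_1(y,y')^2h(y')\qquad((y,y')\in\cE).
\]
This is again a verifiable real witness.
\end{proof}

\section{A comparison problem for automata}\label{sec:compare}

Before turning to measures, we isolate the source of undecidability in a problem
about finite words.

\subsection{Bounded checkers}

\begin{definition}[Checker]
A checker is a regular set of non-empty words over $\Gamma\times\{-1,0,1\}$, where
$\Gamma$ is a finite alphabet. Let $\cL\subset\Gamma^+$ be its projection. For
$\sigma\in\cL$, let $\cM(\sigma)$ be the set of mark vectors $v$ such that
$(\sigma,v)$ belongs to the checker. For a vector of lengths $n\in\N^{|\sigma|}$
and $K\in\N$, put
\[
\langle v,n\rangle_K=K\sum_{j:\,v_j=1}n_j-\sum_{j:\,v_j=-1}n_j .
\]
The checker is \emph{bounded} if there is a $K$ such that, for every
$\sigma\in\cL$ and every $n$, some $v\in\cM(\sigma)$ has
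$\langle v,n\rangle_K\ge0$.
\end{definition}

We regard $v$ as a strict inequality between two sums of lengths, with the smaller
side marked $1$ and the larger side marked $-1$. We say that it \emph{holds with
factor $K$} when $\langle v,n\rangle_K<0$. The checker is unbounded when, for
every $K$, some pair $(\sigma,n)$ satisfies all its inequalities with factor $K$.

\begin{proposition}\label{prop:checker}
Boundedness of checkers is $\Sigma^0_2$-hard.
\end{proposition}

\begin{proof}
A counter machine is a finite digraph with an initial and a final vertex. Each
edge increments, decrements or tests for zero one of finitely many counters. An
accepting computation is a path from the initial to the final vertex along which,
starting from zero, only positive counters are decremented and every zero test
succeeds.

Having finitely many accepting computations is $\Sigma^0_2$-hard. Indeed,
finiteness of the domain of a partial recursive function is $\Sigma^0_2$-complete
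\cite{Soa}, and such a function is computed by a deterministic counter machine
\cite{Min}. Precede that machine by a loop that guesses the input. The accepting
computations then correspond bijectively to the domain. We construct a checker
that is bounded exactly when a given machine has finitely many accepting
computations.

\emph{The words.}
Let $\mathbf X$ be the word that lists two letters
$\mathtt X_k^-,\mathtt X_k^+$ for each counter $k$. We call it a record. The
language $\cL$ consists of the words
\[
\mathtt R_0\,\mathtt R_1\,\mathbf X\ \prod_{i=1}^{\ell}
\Big(e_i\,(\mathtt s^+\mathtt t^+)^{m_i^+}(\mathtt s^-\mathtt t^-)^{m_i^-}\,
\mathbf X\Big),\qquad \ell,\,m_i^+,\,m_i^-\in\N,
\]
where $e_1\cdots e_\ell$ is a path from the initial to the final vertex. Thus each
step has an instruction, two lists and a new record. We write $R_0,R_1$ for the
lengths attached to the first two letters, and $E_i$ for the length attached to
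$e_i$.

\emph{Comparing ratios.}
Let a list carry the lengths $s_1,t_1,\dots,s_m,t_m$, and let $A,B,C,D$ be lengths
attached to other positions. We write $B/A\prec D/C$ for the system
\begin{equation}\label{eq:ratio}
s_j<A\ \text{ and }\ C<t_j\quad(1\le j\le m),\qquad
B<\sum_js_j,\qquad \sum_jt_j<D .
\end{equation}
It implies $B/A<m<D/C$.

\emph{The inequalities.}
The set $\cM(\sigma)$ consists of the following. In (c)--(f), $X_k^\pm$ and
$Y_k^\pm$ are the lengths in the records before and after a step.
\begin{enumerate}
\item[(a)] $R_0<R_1$, and $X_k^-<R_0<X_k^+$ for the first record and every $k$.
\item[(b)] $E_i<R_0$ for every $i$, and $R_0<\sum_iE_i$.
\item[(c)] If the step does not change counter $k$: $Y_k^-<X_k^-$ and
$X_k^+<Y_k^+$.
\item[(d)] If it tests counter $k$ for zero: $X_k^+<R_1$.
\item[(e)] If it increments counter $k$:
$R_1/R_0\prec Y_k^+/X_k^+$ and $Y_k^-/X_k^-\prec R_1/R_0$.
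\item[(f)] If it decrements counter $k$:
$X_k^+/Y_k^+\prec R_1/R_0$ and $R_1/R_0\prec X_k^-/Y_k^-$, and also $R_0<X_k^-$.
\end{enumerate}
The two comparisons in (e) or (f) use the two lists of that step. Each side of
each inequality is one position, all the $\mathtt s$ or all the $\mathtt t$ of one
list, or all the instructions. A finite automaton can guess the type of the
inequality and the step to which it applies, and verify the marks. So this is a
checker, and it is computable from the machine.

\emph{An unbounded checker yields long computations.}
Suppose that $(\sigma,n)$ satisfies every inequality with factor $K$. Put
$r=R_1/R_0>1$. At each record, let $c_k$ be the number of increments of counter
$k$ so far, minus the number of decrements. By (a), (c), (e), (f) and induction,
every record satisfies
\[
X_k^-<R_0\,r^{c_k}<X_k^+ .
\]
Before a decrement, (f) gives $c_k>0$, so no $c_k$ is ever negative. Before a zero
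test, (d) gives $c_k<1$. Hence $e_1\cdots e_\ell$ is an accepting computation. By
(b), $KR_0<\sum_iE_i<\ell R_0/K$, so $\ell>K^2$. If the checker is unbounded,
there are therefore infinitely many accepting computations.

\emph{Long computations make the checker unbounded.}
Suppose that there are infinitely many accepting computations, and let $K$ be
given. Put $N=K+1$, choose an accepting computation of length $\ell\ge N^2$, and
put $\Delta=4\ell+8$. Set
\[
R_0=N^{\Delta},\qquad R_1=N^{2\Delta},\qquad E_i=N^{\Delta-1}.
\]
In the record after $i$ steps, where $0\le i\le\ell$ and the counters have values
$c_k$, set
\[
X_k^\pm=N^{\Delta(1+c_k)\pm4(i+1)} .
\]
In each comparison $B/A\prec D/C$ required by (e) or (f), the ratio $B/A$ is
$N^\Delta$ or $N^{\Delta-4}$, and $D/C=N^4B/A$. Give its list the size and lengths
\[
m=N^2B/A,\qquad s_j=A/N,\qquad t_j=NC .
\]
These are positive integers, and $\sum_js_j=NB$ and $\sum_jt_j=D/N$. Give the
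unused lists size $1$ and lengths $1$. In every inequality, including those of
\eqref{eq:ratio}, the larger side is now at least $N$ times the smaller side. So
all of them hold with factor $K$.
\end{proof}

\subsection{Comparing two total weights}

From now on, an automaton is a finite directed multigraph with edges labelled by
letters. It has one source, without incoming edges, and one or two sinks, without
outgoing edges. A run is a path from the source to a sink. At the end of each
construction we delete the edges and vertices that lie on no run.

Given a regular set $\cC$ of words, we may \emph{pad} an automaton outside $\cC$.
Take a deterministic automaton for the complement of $\cC$ whose initial state has
no incoming transition, and identify that state with the source. For each
transition into an accepting state, add one copy of it ending at each sink. Every
non-empty word outside $\cC$ gains exactly one run to each sink, and the words of
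$\cC$ gain none.

A \emph{weighting} is a positive function $W$ on the non-empty paths of an
automaton such that $W(\rho\rho')\asymp W(\rho)W(\rho')$. Products of positive
edge weights are examples. For a loop $e$, the sequence $\log W(e^n)$ is additive
up to a bounded error. By Fekete's lemma there is a $\lambda>0$, the \emph{rate}
of the loop, with $W(e^n)\asymp\lambda^n$. When there are two sinks $\top_+$ and
$\top_-$, we write $f_\pm(w)$ for the total weight of the runs to $\top_\pm$ with
label $w$.

\begin{proposition}\label{prop:two}
From a checker and an integer $d\ge2$, one can compute an automaton $\cB$ with two
sinks, in which every non-empty word has a run to each sink, such that the
following hold.
\begin{enumerate}
\item[(i)] If the checker is bounded, there are positive edge weights with
\[
f_+(w)\le2^{-|w|}\qquad\text{and}\qquad
\log\frac{f_+(w)}{f_-(w)}=O(|w|^{-d}).
\]
\item[(ii)] If some weighting satisfies $f_+\asymp f_-$, the checker is bounded.
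\end{enumerate}
\end{proposition}

\begin{proof}
Recognize the checker by a nondeterministic finite automaton whose initial state
$\iota$ has no incoming transition. We may assume that all transitions into any
other state $q$ carry the same mark, which we call the mark of $q$. The source of
$\cB$ is $\iota$. The alphabet $\Sigma$ consists of $\Gamma$, two letters
$\mathtt a,\mathtt z$, and the test letters introduced below. There are three
parts.
\begin{itemize}
\item \emph{Checking part.} The vertices are the pairs $(q,i)$ with $q\ne\iota$
and $0\le i\le d$, and $(q,i)$ inherits the mark of $q$. A transition $q\to q'$
with letter $\gamma\in\Gamma$ gives edges $(q,i)\to(q',i)$ labelled $\gamma$, or
an edge $\iota\to(q',0)$ if $q=\iota$. There are $\mathtt a$-edges
$(q,i)\to(q,i')$ for all $i\le i'$. For accepting $q$, there are
$\mathtt z$-edges from $(q,i)$ to both sinks.
\item \emph{Reference part.} There are two vertices $g$ and $l$, each with an
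$\mathtt a$-loop, and an $\mathtt a$-edge $g\to l$. Each letter of $\Gamma$ labels
an edge $\iota\to g$ and a loop at $g$. There is a $\mathtt z$-edge
$g\to\top_-$.
\item \emph{Tests.} For each checking vertex $x$ of mark $0$ or $-1$, let $x'=g$
or $x'=l$ respectively. A new letter $\mathtt c_x$ labels the four edges
$\iota\to x$, $x\to\top_+$, $\iota\to x'$, $x'\to\top_-$. One more letter
$\mathtt c_*$ labels $\iota\to g$, $g\to\top_+$ and $l\to\top_-$.
\end{itemize}
Let $\cC$ consist of the test words $\mathtt c\,\mathtt a^n\mathtt c$, where
$\mathtt c$ is a test letter and $n\in\N$, and of the main words
\[
w(\sigma,n)=\sigma_1\mathtt a^{n_1}\sigma_2\mathtt a^{n_2}\cdots
\sigma_{|\sigma|}\mathtt a^{n_{|\sigma|}}\mathtt z,
\qquad\sigma\in\cL,\ n\in\N^{|\sigma|}.
\]
Pad outside $\cC$. Every non-empty word then has a run to each sink. We write
$|n|=\sum_jn_j$.

(i) Let $K$ witness boundedness. Give the $\mathtt a$-edges of the checking part
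weight $2^K$, $1$ or $1/2$, according as their vertices have mark $1$, $0$ or
$-1$. Give weight $1/2$ to the edge $g\to l$ and to the loop at $l$. All other
edges of the three parts have weight $1$. The padding edges have weight $\Lambda$,
equal to twice the sum of all the weights assigned so far.

On the test words for $\mathtt c_x$ we have $f_+=f_-$. On
$\mathtt c_*\mathtt a^n\mathtt c_*$ we have $f_+=1$ and $f_-=1-2^{-n}$. Outside
$\cC$, both totals lie between $\Lambda^{|w|}$ and $\Lambda^{|w|}(1+2^{-|w|})$.

On a main word, $f_-=f_++1$, the extra run being the one through $g$. Choose
$v\in\cM(\sigma)$ with $\langle v,n\rangle_K\ge0$. An accepting path for
$(\sigma,v)$ lifts to $\binom{|n|+d}{d}$ runs to $\top_+$, one for each
non-decreasing choice of second coordinates. Each has weight
$2^{\langle v,n\rangle_K}\ge1$. Hence $f_+\ge|n|^d/d!$, while $|w|\le3|n|$.

So $\log(f_+/f_-)=O(|w|^{-d})$ in all cases. Multiplying every edge weight by a
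small constant preserves the ratio and gives $f_+(w)\le2^{-|w|}$.

(ii) Write $\lambda_x$ for the rate of the $\mathtt a$-loop at $x$. A test word
for $\mathtt c_x$ has exactly one run to each sink, so $\lambda_x=\lambda_{x'}$.
Thus vertices of mark $0$ have rate $\lambda_g$, and vertices of mark $-1$ have
rate $\lambda_l$. The test words for $\mathtt c_*$ give
\[
\sum_{j=0}^{n-1}\lambda_g^{\,n-1-j}\lambda_l^{\,j}\asymp\lambda_g^{\,n},
\]
so $\theta=\lambda_g/\lambda_l>1$. Choose $K\in\N$ such that every vertex of mark
$1$ has rate at most $\lambda_g\theta^K$.

Suppose that some $(\sigma,n)$ has $\langle v,n\rangle_K\le-1$ for all
$v\in\cM(\sigma)$. Consider the words $w(\sigma,tn)$ as $t\to\infty$, with
constants now allowed to depend on $(\sigma,n)$. There are $O(t^d)$ runs to
$\top_+$. Each has at most $|\sigma|+d+1$ edges that are not $\mathtt a$-loops. A
run with mark vector $v$ therefore has weight
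$O\big(\lambda_g^{t|n|}\theta^{t\langle v,n\rangle_K}\big)$. On the other hand,
the run to $\top_-$ through $g$ has weight $\asymp\lambda_g^{t|n|}$. Hence
$f_+/f_-=O(t^d\theta^{-t})$ tends to zero, a contradiction. So $K$ witnesses
boundedness.
\end{proof}

\section{Weakly lumpable Gibbs measures}\label{sec:gibbs}

A measure controls the total weight of a word only up to a bounded factor. On its
face this says nothing about two totals $f_\pm(w)$ that may both be exponentially
small. We make them visible by repeating $w$ indefinitely and letting each of them
account for the same escape rate.

\begin{theorem}[Main theorem]\label{thm:main}
Fix an integer $d\ge2$, and let $\cX=\{0,1\}$. From a checker, one can compute an
aperiodic strongly connected digraph $(\cY,\cE)$ and a map
$\kappa\colon\cY\to\cX$, under which every binary word is the image of a path,
such that the following are equivalent.
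\begin{enumerate}
\item[(i)] The checker is bounded.
\item[(ii)] There is a balanced potential $\xi$ with $\var_n\xi=O(n^{-d})$.
\item[(iii)] Some e-family of Gibbs measures, with potentials of variations
$O(n^{-d})$, lumps onto $\cW(\cX,\cX^2)$.
\item[(iv)] Some quasi-Bernoulli measure on $\Omega$ is weakly lumpable.
\item[(v)] Some quasi-Bernoulli measure on $\Omega$ has a quasi-Bernoulli image.
\end{enumerate}
\end{theorem}

\subsection{Construction of the graph}

Let $\cB$ be the automaton of Proposition~\ref{prop:two}. We embed it in an
automaton $\cA$ with a new source, one new sink, and five new letters
$\mathtt b,\mathtt p,\mathtt q,\mathtt e_+,\mathtt e_-$. Put $o_0=\iota$, and add
vertices $o_+,o_-,o_0',o_+',o_-'$. The new edges are as follows.
\begin{itemize}
\item For $\tau\in\{0,+,-\}$, each letter of $\Sigma$ labels an edge
$o_\tau\to o_\tau'$ and a loop at $o_\tau'$, and $\mathtt b$ labels an edge
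$o_\tau'\to o_\tau$. These edges form \emph{track} $\tau$.
\item The letter $\mathtt b$ also labels $\top_+\to o_+$ and $\top_-\to o_-$.
\item From the source, $\mathtt p$ leads to $o_0$, and $\mathtt q$ leads to both
$o_+$ and $o_-$.
\item For $\tau\in\{+,-\}$, the letter $\mathtt e_\tau$ leads to the sink from
$o_0$ and from $o_\tau$.
\end{itemize}
The words that have a run are
\begin{equation}\label{eq:words}
\mathtt p\,w_1\mathtt b\cdots w_m\mathtt b\,\mathtt e_\tau
\qquad\text{and}\qquad
\mathtt q\,w_1\mathtt b\cdots w_m\mathtt b\,\mathtt e_\tau,
\end{equation}
with $m\ge0$, $w_i\in\Sigma^+$ and $\tau\in\{+,-\}$. A word of the second kind has
one run, on track $\tau$. A word of the first kind has one run that stays on track
$0$. Each of its other runs reads $w_1,\dots,w_{j-1}$ on track $0$ for some $j$,
reads $w_j$ along a run of $\cB$ to $\top_\tau$, and finishes on track $\tau$. We
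obtain $\cA$ by padding outside the words \eqref{eq:words}.

Let $x_1,\dots,x_s$ be the letters of $\cA$, and let $\#$ be a new symbol. We use
the complete prefix code
\[
\code(\#)=0,\qquad\code(x_i)=1^i0\quad(i<s),\qquad\code(x_s)=1^s .
\]
For each edge $e$ of $\cA$, the graph $(\cY,\cE)$ has a directed string of states,
one for each bit of the codeword of the label of $e$. The map $\kappa$ sends each
state to its bit. The last state of $e$ is joined to the first state of every edge
that can follow $e$. There is one more state $\#$, with a loop and with
$\kappa(\#)=0$. It is joined to the first state of each edge leaving the source,
and the last state of each edge entering the sink is joined to it.

The graph is strongly connected because every edge of $\cA$ lies on a run, and it
is aperiodic because of the loop. Call a path \emph{closed} if it begins and ends
at $\#$. Unique decoding gives the following property.
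\begin{quote}
$(*)$ Let $w$ be a word over $\{x_1,\dots,x_s,\#\}$. The paths that begin at $\#$
and have image $\code(\#w\#)$ are closed. They correspond bijectively to the
choices of a run of $\cA$ for each maximal non-empty $\#$-free factor of $w$.
\end{quote}
For every binary word $z$, the word $0z00$ has the form $\code(\#w\#)$. So every
binary word is the image of a path.

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i)$\Rightarrow$(ii). Take the edge weights $\omega$ of
Proposition~\ref{prop:two}(i). We set $\xi(y)=0$ unless $y_0$ is the last state of
an edge $e$ of one of three kinds, for which
\[
\xi(y)=
\begin{cases}
\log\omega(e)&\text{if $e$ is an edge of $\cB$},\\
\log\big(1-f_+(w)\big)&\text{if $e$ is the edge $o_0'\to o_0$},\\
\log\big(f_+(w)/f_-(w)\big)&\text{if $e$ is the edge $\top_-\to o_-$}.
\end{cases}
\]
Here $w\in\Sigma^+$ is the word read between the last departure from $\iota$ and
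the edge $e$. In the last two cases, we put $\xi(y)=0$ if there has been no such
departure.

The last two expressions are $O(|w|^{-d})$. If two sequences agree on $[-n,n]$,
then either they have the same $w$, or each of their words is infinite or of
length at least $n/s-2$. Hence $\var_n\xi=O(n^{-d})$.

Along a closed path, the sum of $\xi$ depends only on that path, and it is a sum
of contributions of the runs that the path contains. The exponentials of these
contributions, summed over the runs of any one word, give $1$. This is clear for
padded words and for words of the second kind in \eqref{eq:words}. For words of
the first kind, the sum is
\[
\prod_{i=1}^m\big(1-f_+(w_i)\big)
+\sum_{j=1}^mf_+(w_j)\prod_{i<j}\big(1-f_+(w_i)\big)=1
\]
for both values of $\tau$. By $(*)$, the sum of $e^{\xi(u)}$ over the closed paths
$u$ with a given image is therefore $1$ if the image has the form $\code(\#w\#)$,
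and $0$ otherwise.

Now let $z$ be any binary word. By summable variation, adding or removing a
bounded number of states at the ends of a path $u$ changes $\xi(u)$ by a bounded
amount. Every path with image $z$ extends to a closed path by at most $|\cY|$
states at each end, and there are boundedly many choices for the added bits. So
$\sum_{\kappa(u)=z}e^{\xi(u)}$ is bounded above. Every closed path with image
$0z00$ restricts to a path with image $z$, and this restriction is at most
$|\cY|$-to-one. So the sum is bounded away from zero, and $\xi$ is balanced.

(ii)$\Rightarrow$(iii) is Lemma~\ref{lem:tilt}.

(iii)$\Rightarrow$(iv) holds because Gibbs measures are quasi-Bernoulli.

(iv)$\Rightarrow$(v). The image gives positive probability to every binary word,
and a stationary chain with a positive matrix is quasi-Bernoulli.

(v)$\Rightarrow$(i). Let $\mu$ and $\nu=\kappa_\star\mu$ be quasi-Bernoulli. For a
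path $\rho$ of $\cA$, let $\hat\rho$ be the corresponding path of $(\cY,\cE)$.
Then
\[
W(\rho)=\mu[\hat\rho]\,/\,\nu[\kappa(\hat\rho)]
\]
is a weighting of $\cA$, and it restricts to a weighting of $\cB$. Let $f_\pm$ be
the totals of this restriction.

A bit $0$ always ends a codeword, and only the codeword of $\#$ begins with $0$.
So the second state of a path with image $00$ is $\#$. Let $x$ be a non-empty word
over the alphabet of $\cA$. By $(*)$, the paths with image $00\code(x)0$ are the
paths $y\,\#\,\hat\rho\,\#$, where $\rho$ is a run with label $x$ and $y$ is a
predecessor of $\#$ with bit $0$. The quasi-Bernoulli property of both measures
gives $\sum_\rho\mu[\hat\rho]\asymp\nu[00\code(x)0]\asymp\nu[\code(x)]$, that is,
\begin{equation}\label{eq:total}
\sum_{\text{runs $\rho$ with label $x$}}W(\rho)\asymp1 .
\end{equation}

Let $w\in\Sigma^+$. Write $H_j^\tau(w)$ for the weight of the path that starts at
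$o_\tau$ and reads $(w\mathtt b)^j$ on track $\tau$, with $H_0^\tau(w)=1$. For
$\tau\in\{+,-\}$, applying \eqref{eq:total} to
$\mathtt q(w\mathtt b)^j\mathtt e_\tau$ gives $H_j^\tau(w)\asymp1$. Next apply it
to $\mathtt p(w\mathtt b)^m\mathtt e_\tau$. Each run splits into at most six
pieces: three single edges, a path on track $0$, a run of $\cB$, and a path on
track $\tau$. Hence
\begin{equation}\label{eq:leak}
H_m^0(w)+f_\tau(w)\sum_{j=0}^{m-1}H_j^0(w)\asymp1,
\end{equation}
with constants independent of $w$, $m$ and $\tau$.

Since $f_\tau(w)>0$, the upper bound in \eqref{eq:leak} shows that
$S(w)=\sum_{j\ge0}H_j^0(w)$ is finite. In particular $H_m^0(w)\to0$. Letting
$m\to\infty$ gives $f_\tau(w)S(w)\asymp1$ for both values of $\tau$, with the same
constants. Thus $f_+\asymp f_-$, and the checker is bounded by
Proposition~\ref{prop:two}(ii).
\end{proof}

\subsection{Consequences}

\begin{corollary}[Undecidability]\label{cor:hard}
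Fix an integer $d\ge2$. Consider any class of stationary measures that contains
the Gibbs measures of potentials with variations $O(n^{-d})$ and consists of
quasi-Bernoulli measures. Deciding whether $(\cY,\cE,\kappa)$ has a weakly
lumpable measure in the class is $\Sigma^0_2$-hard, even when $|\cX|=2$. So is
deciding whether the class contains an e-family that lumps onto $\cW(\cX,\cD)$.
\end{corollary}

\begin{proof}
On the instances of Theorem~\ref{thm:main}, each property follows from (iii) and
implies (iv). Apply Proposition~\ref{prop:checker}.
\end{proof}

This applies in particular to the Gibbs measures of summable variation, and to the
Gibbs measures of all continuous potentials.

The pressure of a potential is
$\mathsf P(\phi)=\lim_n\frac1n\log\sum_{|u|=n}e^{\phi(u)}$. A potential $\xi$ is a
\emph{compensation function} when $\mathsf P(\xi+\psi\circ\kappa)=\mathsf P(\psi)$
for every potential $\psi$ on $\kappa(\Omega)$.

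\begin{corollary}[Compensation functions]\label{cor:comp}
Deciding whether a one-block factor map from a mixing shift of finite type onto
the full $2$-shift has a compensation function of summable variation is
$\Sigma^0_2$-hard.
\end{corollary}

\begin{proof}
We use the same instances. If $\xi$ is balanced and $\psi$ is continuous, the sums
defining the two pressures agree up to a factor $e^{o(n)}$. So (ii) provides a
compensation function of summable variation. Conversely, an equilibrium state of a
compensation function lumps to a measure of maximal entropy
\cite[Proposition~3.13]{BP}, which here is fair coin tossing. Under summable
variation the equilibrium state is Gibbs, so (iv) holds.
\end{proof}

\section{Algorithmics: matching upper bounds}

\begin{theorem}\label{thm:complete}
The existence of a weakly lumpable quasi-Bernoulli measure is
$\Sigma^0_2$-complete. For each integer $d\ge2$, so is the existence of a weakly
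lumpable Gibbs measure whose potential has variations $O(n^{-d})$.
\end{theorem}

\begin{proof}
Only membership remains. Treat the numbers $\mu[u]\in[0,1]$ as unknowns. That they
define a stationary probability measure is a list of linear equations. With
$\nu=\kappa_\star\mu$, weak lumpability is the list
\[
\nu[zxx']\,\nu[x]=\nu[zx]\,\nu[xx']\qquad(x,x'\in\cX,\ z\text{ a word}).
\]
The measure is quasi-Bernoulli exactly when, for some $C\in\N$, we have
$\mu[y]\ge1/C$ for all states $y$ and
\[
C^{-1}\mu[u]\mu[u']\le\mu[uu']\le C\mu[u]\mu[u']
\]
for all paths $uu'$. For fixed $C$, these form a computable list of non-strict
polynomial conditions on a product of compact intervals. The list is satisfiable
exactly when each finite initial segment is, and each such finite question is
decidable \cite{Tar}. So the property has the form $\exists C\,\forall j\ R(C,j)$
with $R$ decidable.

For the second problem, add an unknown $\Phi(u)\in[1/C,C]$ for each path $u$ of
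odd length $2n+1\ge3$. Require $|\Phi(u)-\Phi(u')|\le Cn^{-d}$ whenever $u$ is the
central part of $u'$. For each path $y_{1-n}\cdots y_{2n}$, require that
$\mu[y_1\cdots y_n]$ be within a factor $C$ of
$\prod_{i=1}^n\Phi(y_{i-n}\cdots y_{i+n})$.

A solution defines the potential $\phi(y)=\lim_n\log\Phi(y_{-n}\cdots y_n)$, which
has variations $O(n^{-d})$. The product above is within a factor
$\exp O(n^{1-d})$ of $\exp\sum_{i=1}^n\phi(T^iy)$, so $\mu$ is Gibbs for $\phi$.
Conversely, given such a Gibbs measure, subtract the constant $p$ from its
potential, and let $\Phi(u)$ be the value of $e^\phi$ at any point with central
part $u$. All the conditions then hold for large $C$. The compactness argument
applies as before.
\end{proof}

\begin{remark}[Smaller classes of potentials]\label{rem:scope}
For each $k$, one can decide whether some fully supported chain of order $k$ lumps
to a first-order chain: apply Theorem~\ref{thm:first} to the graph of paths with
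$k$ states. Existence at some finite order is therefore recursively enumerable,
whereas boundedness of checkers is not. It follows that infinitely many instances
of Theorem~\ref{thm:main} have a weakly lumpable Gibbs measure with variations
$O(n^{-d})$, but no fully supported weakly lumpable chain of finite order.

We do not know whether the problem is decidable for H\"older potentials, whose
variations decay exponentially. The implication from (v) to (i) applies to them.
The construction of $\xi$ does not reach them, because the decay in
Proposition~\ref{prop:two}(i) comes from a polynomial number of runs.
\end{remark}

\end{document}
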